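# One State or a Lookup Table: Optimal Hardness of Subsequential Transducer Identification from Non-Characteristic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Schilling (2026) proves that fitting a sample with a subsequential transducer is NP-complete when the transition structure or the number of states is prescribed. This paper shows that hardness persists when the learner may choose any structure that is substantially smaller than the sample. For every small $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish two kinds of samples of size $N$ with at least $N^{1-\varepsilon}$ pairs. In the first, a one-state transducer fits every pair. In the second, for every $m$, no $m$-state transducer fits more than $mN^\varepsilon$ pairs. Hence, unless NP = RP, no efficient learner finds a consistent transducer with $N^{1-\varepsilon}$ states, even when one state suffices. The exponent is optimal. The result extends to known structures over fixed input alphabets.

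**Keywords:** transducer identification, subsequential transductions, hardness of approximation

## 1. Introduction

The cost of identifying a finite-state machine depends on the data available. Gold (1978) shows that finding a smallest machine consistent with arbitrary data is NP-hard. Given characteristic data, OSTIA (Oncina et al., 1993) identifies subsequential transducers in polynomial time, and SOSFIA (Jardine et al., 2014) does so faster when the transition structure is known.

On other data, SOSFIA may return an inconsistent transducer. Schilling (2026) explains this by proving that consistency is NP-complete for every structured class of subsequential transductions, and for every fixed bound on the number of states. Both results use an unbounded input alphabet and two output characters. They reduce from the identification of homomorphisms, which Ehrenfeucht and Rozenberg (1979) prove NP-complete and whose parameterized hardness is studied by Fernau et al. (2016) and Bulteau et al. (2021).

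These results hold the learner to the prescribed class, so they leave open whether extra states can restore consistency. For acceptors, extra states are known to be of little help. Pitt and Warmuth (1993) rule out approximating the minimum number of states within any polynomial of the optimum, and Dumitru et al. (2026) treat prefix-closed samples. Chalermsook et al. (2014) rule out a ratio of $n^{1-\varepsilon}$ on samples of size $n$, unless NP = RP. Such bounds carry over to transducers, but their hardness comes from finding the structure. Once the structure of an acceptor is known, consistency is checked by running the sample through it. They therefore do not address the setting of SOSFIA.

This paper proves an optimal gap in that setting. Even when a sample of size $N$ is produced by a **one-state** transducer, it is hard to find a consistent transducer of **any structure with $N^{1-\varepsilon}$ states**, or even one that fits a constant fraction of the pairs (Theorem 10 and Corollary 11). A prefix tree needs at most $N+1$ states, so in the worst case an efficient learner can do little better than memorize. The reduction is randomized, so the assumption is NP ≠ RP, where Schilling needs only P ≠ NP. Theorem 14 transfers the gap to fixed input alphabets. It also extends Schilling's structured result, deterministically, to fixed input alphabets and one output character.

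Several ideas are borrowed. Hiding a secret in random examples, so that only hypotheses encoding a solution can recover it, follows Hirahara (2022). Label Cover is due to Arora et al. (1997), and decoding it from short lists of labels is standard. Presenting a vector to a small-memory machine as a sum of many random vectors appears in Hosseini et al. (2019). The final union bound is the Occam argument of Blumer et al. (1987).

Section 2 fixes notation, and Section 3 states the problems. Section 4 constructs the data. Section 5 shows how to alter an input without an automaton noticing, and Section 6 uses this to prove the main theorem. Section 7 treats fixed alphabets, and Section 8 lists open questions.

## 2. Preliminaries

### 2.1. Strings and samples

We write $\lambda$ for the empty string and $[K]$ for $\{1,\dots,K\}$. A *sample* is a finite list of pairs $(x,y)\in\Sigma^*\times\Gamma^*$. The length of a pair is $|x|+|y|$, and the *size* $N$ of a sample is the total length of its pairs. Unless stated otherwise, $\Gamma=\{0,1\}$.

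### 2.2. Automata and transducers

An automaton has a finite state set $Q$, an initial state $q_0$, and a transition function $\delta:Q\times\Sigma\to Q$, extended to strings as $\delta^*$. A subsequential transducer adds an initial output $i\in\Gamma^*$, transition outputs $o:Q\times\Sigma\to\Gamma^*$, and final outputs $f:Q\to\Gamma^*$. It maps $x$ to
$$i\cdot o^*(q_0,x)\cdot f(\delta^*(q_0,x)),$$
where $o^*$ concatenates the outputs along a run. The underlying automaton is its *structure*.

A transducer *fits* $(x,y)$ if it maps $x$ to $y$. It is *consistent* with a sample if it fits every pair. All our machines are total, since a partial transducer can be completed without adding states or losing a fitted pair. A homomorphism $h$ can be computed on every structure by setting $o(q,\sigma)=h(\sigma)$ and all other outputs to $\lambda$.

### 2.3. Probability and chains

Logarithms are in base 2, and $H$ denotes Shannon entropy. We use three standard facts.

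- **Hoeffding's inequality.** A sum of $r$ independent bits exceeds its mean by $x$ or more with probability at most $e^{-2x^2/r}$. The same holds below the mean.
- **Pinsker's inequality.** A bit with mean $\mu$ has entropy at most $1-(1-2\mu)^2/2$.
- **Symmetric chains** (de Bruijn et al., 1951). The cube $\{0,1\}^r$ can be partitioned into chains, each running from some Hamming weight $j$ to weight $r-j$ by changing one 0 to a 1 at each step.

### 2.4. Computational complexity

A promise problem is *NP-hard under randomized reductions* if a randomized polynomial-time map sends satisfiable 3-CNF formulas always to yes-instances, and unsatisfiable ones to no-instances with probability at least $0.99$. A bounded-error polynomial-time algorithm for such a problem gives NP ⊆ BPP, and hence NP = RP (Ko, 1982).

## 3. Gap Identification Problems

Definition 1 asks whether a sample has a one-state explanation or can essentially only be memorized.

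**Definition 1** *For fixed $0<\varepsilon<1/2$, the* Gap Transducer Identification Problem, *denoted $\varepsilon$-GTIP, takes an alphabet $\Sigma$ and a sample of size $N$ in which $|\Sigma|$ and the length of each pair are at most $N^\varepsilon$. The task is to distinguish the following cases.*

- *Yes: some homomorphism is consistent with the sample.*
- *No: for every $m\ge1$, every $m$-state subsequential transducer fits at most $mN^\varepsilon$ pairs.*

An instance has at least $N^{1-\varepsilon}$ pairs. In the no-case, a consistent transducer therefore needs at least $N^{1-2\varepsilon}$ states.

Schilling's problem SSTIP asks for a consistent transducer on a structure computed from $\Sigma$ in polynomial time. The problem BSTIP asks for one with a fixed number of states. For small enough $\varepsilon$ and large $N$, both allow fewer than $N^{1-2\varepsilon}$ states, and both allow every homomorphism. Thus an algorithm for either one solves $\varepsilon$-GTIP.

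Our reduction starts from the following problem.

**Definition 2** *A* Label Cover *instance consists of a bipartite multigraph $(U,V,E)$, a label set $[K]$, and a map $\pi_e:[K]\to[K]$ for each edge. A labeling $\ell:U\cup V\to[K]$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The* value *of the instance is the largest fraction of edges satisfied by one labeling. Its size is $n=\max(|U|+|V|,|E|,K)$.*

Lemma 3 is due to Dinur and Steurer (2014), building on Moshkovitz and Raz (2010).

**Lemma 3** *For every constant $c>0$, it is NP-hard to distinguish Label Cover instances of value $1$ from instances of value at most $(\log n)^{-c}$.*

Throughout Sections 4–6, we fix an instance with $p$ vertices and size $n$, and assume that $n$ exceeds a suitable constant. We set
$$t=2Kn^9,\qquad s=\lceil\log^2 n\rceil,\qquad b=32s,\qquad k=s^2. \tag{1}$$

## 4. Simulating a Labeling within a Homomorphism

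This section constructs random pairs that every satisfying labeling explains. The alphabet $\Sigma$ has characters $0_{z,a}$ and $1_{z,a}$ for each vertex $z$ and label $a$, so $|\Sigma|\le 2n^2$. A labeling $\ell$ defines a homomorphism $h_\ell$. It maps $0_{z,a}$ to $0$ and $1_{z,a}$ to $1$ when $a=\ell(z)$, and erases both otherwise.

For a binary string $w$, let $w_{z,a}$ be $w$ with the subscript $(z,a)$ on every character. For a vector $x\in\mathbb N^K$, let
$$[x]_z=(0_{z,1})^{x(1)}\cdots(0_{z,K})^{x(K)}.$$
A *block* is a sequence $X=(x_1,\dots,x_t)$ of *rows* in $\{0,1\}^K$. Its sum is $\bar X=x_1+\dots+x_t$, and its encoding is $\langle X\rangle_z=[x_1]_z\cdots[x_t]_z$.

---

**Algorithm 1:** generating one round

Choose the following independently and uniformly: a block $X_z$ for each vertex $z$, a further block $Y$, an edge $e=(u,v)$, a set $S\subseteq[K]$, a bit $\theta$, and a string $w\in\{0,1\}^n$. Define the nonnegative vectors
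$$\begin{aligned}
R(a)&=3t+\theta-\bar X_u(a)-\bar X_v(\pi_e(a))-\mathbf 1_{a\notin S}\,\bar Y(a),\\
R'(a)&=t+1-\theta-\mathbf 1_{a\in S}\,\bar Y(a).
\end{aligned}\tag{2}$$
The input string is the concatenation of seven parts, with vertices and labels taken in a fixed order:

1. $\langle X_z\rangle_z$ for every vertex $z$;
2. $[(t,\dots,t)-\bar X_z]_z$ for every $z\notin\{u,v\}$;
3. $[R]_u$;
4. $(1w)_{u,a}$ for every $a\in S$;
5. $\langle Y\rangle_u$;
6. $(1w)_{u,a}$ for every $a\notin S$;
7. $[R']_u$.

The output string is $0^{(p+1)t+\theta}\,1w\,0^{t+1-\theta}$.

---

We call parts 1–6 the *head* of the round. The construction works as follows. A small transducer cannot store $w$, so it must print the first $1$, and thereby commit to $\theta$, during the head. It could compute $\theta$ by counting along a label $a$ at $u$ and the label $\pi_e(a)$ at $v$. However, it reads part 1 before it learns $e$, so this requires a good labeling. It could instead keep a weighted sum over many labels. Parts 4–6 defeat this, since the sum would involve $S$ and $Y$ together, and neither fits in memory.

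**Lemma 4** *If $\ell$ satisfies every edge, then $h_\ell$ fits every pair generated by Algorithm 1, and every concatenation of such pairs.*

**Proof** Let $a=\ell(u)$, so that $\ell(v)=\pi_e(a)$. Parts 1 and 2 produce $(p-2)t+\bar X_u(a)+\bar X_v(\pi_e(a))$ zeros. By Equation 2, the parts produce the following strings.

| Parts | if $a\in S$ | if $a\notin S$ |
|---|---|---|
| 1–3 | $0^{(p+1)t+\theta}$ | $0^{(p+1)t+\theta-\bar Y(a)}$ |
| 4 | $1w$ | $\lambda$ |
| 5 | $0^{\bar Y(a)}$ | $0^{\bar Y(a)}$ |
| 6 | $\lambda$ | $1w$ |
| 7 | $0^{t+1-\theta-\bar Y(a)}$ | $0^{t+1-\theta}$ |

Both columns concatenate to the required output. The claim about concatenations holds because $h_\ell$ is a homomorphism. ■

## 5. Shifting the Sum of a Block

This section shows that the sum of a block can be changed at most labels without changing the run of a small automaton. The price is an uncontrolled change on a small set of labels, called a mask.

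The *trace* of an automaton on $\langle X\rangle_z$ is the sequence of $t+1$ states that it occupies at the row boundaries. The blocks with a given trace form a product set, which motivates Definition 5.

**Definition 5** *A* box *is a set of blocks $B=C_1\times\dots\times C_t$ with $\emptyset\ne C_i\subseteq\{0,1\}^K$. It is* thick *if $|B|\ge2^{(K-2s)t}$. Let $x_i$ be uniform on $C_i$. For $M\subseteq[K]$ and $a\notin M$, put*
$$\gamma_i(a,M)=1-H\big(x_i(a)\ \big|\ x_i|_{[K]\setminus(M\cup\{a\})}\big)\in[0,1].$$
*The label $a$ is* rigid *over $M$ if $\frac1t\sum_i\gamma_i(a,M)>\frac1{16}$, and* free *over $M$ otherwise. The set of rigid labels is denoted $\mathrm{rig}_B(M)$.*

**Lemma 6** *For every thick box $B$ and every $W\subseteq[K]$, there is a set $M\subseteq W$ with $|M|\le b$ and $\mathrm{rig}_B(M)\cap W=\emptyset$.*

**Proof** Define
$$g(M)=\frac1t\sum_i\Big(|M|-H\big(x_i|_M\ \big|\ x_i|_{[K]\setminus M}\big)\Big).$$
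By the chain rule, $g(M\cup\{a\})-g(M)=\frac1t\sum_i\gamma_i(a,M)\ge0$. Also $g(\emptyset)=0$ and $g([K])=K-\frac1t\log|B|\le2s$.

Start with $M=\emptyset$. While $W$ contains a label that is rigid over $M$, add the least such label to $M$. Each step raises $g$ by more than $1/16$, so there are at most $32s$ steps. ■

We write $\mathrm{mask}(B,W)$ for the set constructed in this proof.

**Lemma 7** *For every box $B$ and every $M\subseteq[K]$, there is a subset $B^M\subseteq B$ with the following properties.*

*(a) Let $r\in\mathbb Z^K$ be supported on the labels free over $M$, with $\|r\|_\infty\le2n^2$. There is an injection $X\mapsto X'$ from $B^M$ into $B$ such that $\bar X'-\bar X$ equals $r$ outside $M$, and has absolute value at most $\|r\|_1$ at each label of $M$.*

*(b) Let $Z\subseteq B$ be such that membership of a block $X\in B$ in $Z$ depends only on the values of $\bar X$ outside $M$. Then*
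$$|Z\setminus B^M|\le\tfrac{64}{n}|Z|+2^{-n}|B|.$$

**Proof** Let $a$ be free. By Markov's inequality, at least $t/2=Kn^9$ indices $i$ satisfy $\gamma_i(a,M)\le1/8$. We can therefore assign $n^9$ such indices to each free label, with no index assigned twice.

Suppose that $i$ is assigned to $a$. Group the elements of $C_i$ by their values outside $M\cup\{a\}$. Within each group, form as many disjoint pairs as possible, each consisting of one row with $x(a)=0$ and one with $x(a)=1$. If $\mu$ is the mean of $x(a)$ in a group, then a fraction $|1-2\mu|$ of that group remains unpaired. By Pinsker's inequality and Cauchy–Schwarz, the unpaired fraction of $C_i$ is at most $\sqrt{2\gamma_i(a,M)}\le1/2$.

This partitions each $C_i$ into pairs and singletons, where unassigned indices get only singletons. The products of these parts partition $B$ into *cells*. In a given cell, let $n_a$ be the number of indices assigned to $a$ whose part is a pair. A block in the cell is specified by one vector $\xi_a\in\{0,1\}^{n_a}$ for each free $a$, listing the bits $x_i(a)$ at those indices. Changing a bit of $\xi_a$ from 0 to 1 raises $\bar X(a)$ by one. It changes $\bar X$ by at most one at each label of $M$, and nowhere else.

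Fix a symmetric chain partition of each cube. Let $B^M$ consist of the blocks for which every $\xi_a$ can move $\Delta=2n^2$ steps in both directions along its chain. For (a), move each $\xi_a$ by $r(a)$ steps. This map stays within the cell, is undone by moving back, and changes $\|r\|_1$ bits.

For (b), divide each cell into *layers* by fixing the weight of every $\xi_a$. The sum $\bar X$ is constant outside $M$ on a layer, so $Z$ is a union of layers. Call a layer *typical* if, for every free $a$, we have $n_a\ge n^9/4$ and the weight of $\xi_a$ is within $n^5$ of $n_a/2$. A uniform block of $B$ has independent rows, and given its cell, each $\xi_a$ is uniform. By Hoeffding's inequality, the atypical layers make up a fraction at most
$$K\big(e^{-n^9/8}+2e^{-2n}\big)\le2^{-n}$$
of $B$.

Consider a typical layer and a free label $a$. By symmetry, assume that $\xi_a$ has weight $j\ge n_a/2$. A chain that reaches weight $j+\Delta$ also reaches weight $j-\Delta$. The fraction of vectors of weight $j$ that lie on such chains is
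$$\frac{\binom{n_a}{j+\Delta}}{\binom{n_a}{j}}
=\prod_{i=1}^{\Delta}\Big(1-\frac{2j-n_a+2i-1}{j+i}\Big)
\ge1-\Delta\cdot\frac{4n^5}{n^9/8}=1-\frac{64}{n^2}.$$
There are at most $n$ free labels, so at most a fraction $64/n$ of the layer lies outside $B^M$. Summing over the layers in $Z$ proves (b). ■

From now on, we fix one choice of $B^M$ for each $(B,M)$, and one injection for each $(B,M,r)$.

## 6. Identification with an Arbitrary Number of States

This section proves that GTIP is hard. The central step is Lemma 8, which says that a small automaton cannot recover $\theta$ from the head of a round.

The proof changes $\theta$ from 1 to 0 and compensates in three blocks, so that $R$ stays the same. The block $X_v$ absorbs the change, except on its mask. The block $X_u$ repairs that error, except on a mask outside $S$. The block $Y$ repairs the remaining error, except on a mask inside $S$, where $R$ does not depend on $Y$.

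**Lemma 8** *Suppose that the instance has value at most $(\log n)^{-13}$. Fix an automaton with at most $2^s$ states, a set $F$ of its states, and the string $w$. Let $q$ be the state reached on the head of a random round. Then*
$$\Pr[q\in F\mid\theta=1]\le\Pr[q\in F\mid\theta=0]+o(1),$$
*where the error term depends only on $n$.*

**Proof** Let $\omega=((X_z)_z,Y,e,S)$, which is uniform on a finite set. Run the automaton on the head given by $\omega$ and $\theta=1$. Let $B_z$ be the box of blocks having the same trace as $X_z$, and let $B_Y$ be the corresponding box for $Y$.

Whenever the relevant boxes are thick, define the following sets for all $v'\in V$, $u'\in U$, and $0\le j\le k$:
$$\begin{aligned}
M_{v'}&=\mathrm{mask}(B_{v'},[K]),\\
M_{u',j}&=\mathrm{mask}\big(B_{u'},\,[K]\setminus(S\cup M_{u',0}\cup\dots\cup M_{u',j-1})\big),\\
L_{u'}&=\textstyle\bigcup_{j=0}^k\big(M_{u',j}\cup\mathrm{rig}_{B_{u'}}(M_{u',j})\big),\\
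M_Y&=\mathrm{mask}(B_Y,S),\qquad J=\mathrm{rig}_{B_Y}(M_Y).
\end{aligned}$$
The sets in the first three lines do not depend on $e$ or $Y$, because part 1 is read first. Call $\omega$ *good* if its edge $e=(u,v)$ satisfies these conditions:

- **(G1)** $B_u$, $B_v$, and $B_Y$ are thick.
- **(G2)** $|J|\le k$.
- **(G3)** $|L_u|\le(k+1)(b+4bk)$.
- **(G4)** $\pi_e(L_u)\cap M_v=\emptyset$.
- **(G5)** $X_v\in B_v^{M_v}$, $X_u\in B_u^{M_{u,j}}$ for every $j$, and $Y\in B_Y^{M_Y}$.

We first show that each condition is the first to fail with probability $o(1)$. We use that there are at most $(K+1)^b=2^{O(s^{3/2})}$ sets of at most $b$ labels.

*Condition G1.* Fix $e$. Each of the three blocks has at most $2^{s(t+1)}$ possible traces. A box that is not thick contains less than a fraction $2^{-2st}$ of all blocks. The failure probability is thus at most $3\cdot2^{-s(t-1)}$.

*Condition G2.* The state in which part 5 begins may depend on $S$, so we take a union bound over that state. Fixing it, together with $e$ and $Y$, fixes a box $B$ independently of $S$. Failure then requires $S$ to be disjoint from a set $\mathrm{rig}_B(M)$ of more than $k$ labels, for some $|M|\le b$. The total probability is at most $2^s(K+1)^b2^{-k}=o(1)$.

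*Condition G3.* Fix $e$ and all the $X_z$. A label outside $S$ that is rigid over $M_{u,j}$ belongs to an earlier mask, so there are at most $bk$ such labels. By Hoeffding's inequality, a fixed set of more than $4bk$ labels has at most $bk$ members outside $S$ with probability at most $e^{-bk/2}$. Hence, except with probability $(K+1)^be^{-bk/2}=o(1)$, every $\mathrm{rig}_{B_u}(M_{u,j})$ has at most $4bk$ members. This gives G3.

*Condition G4.* Fix $S$ and all the $X_z$. Independently label each $u'$ by a uniform member of $L_{u'}$ and each $v'$ by a uniform member of $M_{v'}$. Use an arbitrary label if the set is empty or undefined. Consider an edge whose endpoints have thick boxes and that satisfies G3 but violates G4. The random labeling satisfies it with probability $\Omega(s^{-6})$. The fraction of such edges is therefore $O(s^6)(\log n)^{-13}=o(1)$.

*Condition G5.* Given $e$, $S$, and all traces in part 1, the blocks $X_u$ and $X_v$ are uniform in their boxes, and their masks are fixed. Lemma 7(b), with $Z$ the whole box, bounds their failure probability by $(k+2)(64/n+2^{-n})$.

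For $Y$, fix $e$, $S$, and all the $X_z$. For each possible trace $\tau$ of part 5, let $B_\tau$ be its box. Let $Z_\tau$ consist of those $Y\in B_\tau$ for which parts 1–4 lead to the first state of $\tau$. The sets $Z_\tau$ partition the $2^{Kt}$ blocks. The boxes with a given first state also partition them, so $\sum_\tau|B_\tau|\le2^s2^{Kt}$.

Parts 1–4 depend on $Y$ only through the values of $\bar Y$ outside $S$, and $\mathrm{mask}(B_\tau,S)\subseteq S$. Lemma 7(b) therefore applies to $Z_\tau$ whenever $B_\tau$ is thick. Summing over $\tau$ bounds the failure probability by $64/n+2^{s-n}$.

Thus $\omega$ is good with probability $1-o(1)$. We now map each good $\omega$ to an outcome $\omega'$ by three applications of Lemma 7(a). The $k+1$ masks $M_{u,j}$ are disjoint, so by G2 one of them avoids $J$. Let $M_u$ be the first such mask.

1. Every label outside $M_v$ is free for $B_v$ over $M_v$. Shift $X_v$ by $-1$ at all these labels to obtain $X'_v$. Put
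$$r_1(a)=-1-(\bar X'_v-\bar X_v)(\pi_e(a)).$$
Then $\|r_1\|_\infty\le K+1$, and $r_1(a)=0$ unless $\pi_e(a)\in M_v$. By G4, $r_1$ vanishes on $L_u$.

2. It follows that $r_1$ is supported on labels free for $B_u$ over $M_u$. Shift $X_u$ by $r_1$ to obtain $X'_u$, and put
$$r_2=r_1-(\bar X'_u-\bar X_u).$$
Then $r_2$ is supported on $M_u$, and $\|r_2\|_\infty\le K(K+1)\le2n^2$.

3. The set $M_u$ avoids both $J$ and $S\supseteq M_Y$, so its labels are free for $B_Y$ over $M_Y$. Shift $Y$ by $r_2$ to obtain $Y'$.

Leave the rest of $\omega$ unchanged. We have $\bar Y'-\bar Y=r_2$ outside $S$, and $r_2=0$ on $S$. Hence, for every label $a$,
$$(\bar X'_u-\bar X_u)(a)+(\bar X'_v-\bar X_v)(\pi_e(a))+\mathbf 1_{a\notin S}(\bar Y'-\bar Y)(a)=-1. \tag{3}$$

Compare the head for $(\omega,\theta=1)$ with the head for $(\omega',\theta=0)$. By Equations 2 and 3, they have the same vector $R$, so parts 2, 3, 4, and 6 are identical strings. In parts 1 and 5, every block remains in its box. The two runs therefore have the same traces and end in the same state.

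Finally, the map $\omega\mapsto\omega'$ is injective. Running the automaton on $(\omega',0)$ recovers the traces, and hence the boxes and masks. Inverting the first shift recovers $X_v$ and $r_1$. Inverting the second recovers $X_u$ and $r_2$, and inverting the third recovers $Y$.

So the good outcomes that lead to $F$ with $\theta=1$ inject into the outcomes that lead to $F$ with $\theta=0$. All outcomes are equally likely, and the lemma follows. ■

Let $\mathcal D$ be the distribution of the concatenation of $n$ independent rounds. A round has length $O(n^2t)=O(n^{12})$, so every pair from $\mathcal D$ has length at most $n^{14}$.

**Lemma 9** *Suppose that the instance has value at most $(\log n)^{-13}$. A subsequential transducer with at most $2^{s/2}$ states fits a pair drawn from $\mathcal D$ with probability at most $2^{-n/2}$.*

**Proof** Let $T$ be the transducer, and let $\theta_j,w_j$ be the choices in round $j$. All rounds have outputs of the same length. Hence there is a fixed position $c_j$ of the full output that holds the character $1-\theta_j$, namely position $(p+1)t+1$ within round $j$. The string $w_j$ comes after this position.

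Let $A_j$ be the automaton that simulates $T$ and counts the characters printed, including the initial output. When the character in position $c_j$ is printed, $A_j$ enters one of two sink states recording its value. This automaton has at most $2^{s/2}n^{14}+2\le2^s$ states.

Let $\mathcal E_j$ be the event that, after the head of round $j$, the automaton $A_j$ is in the sink recording $1-\theta_j$. This event depends only on the first $j$ rounds. Fix the earlier rounds and $w_j$. Apply Lemma 8 to $A_j$, started in its state at the beginning of round $j$, with $F$ the sink recording 0. The conditional probability of $\mathcal E_j$ is at most
$$\tfrac12\Pr[q\in F\mid\theta_j=1]+\tfrac12\Pr[q\notin F\mid\theta_j=0]\le\tfrac12+o(1)\le\tfrac23.$$
All $n$ events therefore occur with probability at most $(2/3)^n$.

Now suppose that $T$ fits the pair but $\mathcal E_j$ fails. Printed characters cannot be retracted, so $A_j$ is in neither sink after the head of round $j$. Fix every random choice except $w_j$. This fixes the input after that head. The state of $A_j$, which records the state of $T$ and the number of characters printed, then determines the output from position $c_j$ onward. In particular, it determines $w_j$. At most $2^s$ values of $w_j$ can arise in this way.

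Altogether, $T$ fits the pair with probability at most $(2/3)^n+n2^{s-n}\le2^{-n/2}$. ■

It remains to draw a sample from $\mathcal D$.

**Theorem 10** *For every $0<\varepsilon<1/2$, the problem $\varepsilon$-GTIP is NP-hard under randomized reductions.*

**Proof** Take an instance from Lemma 3 with $c=13$, and draw $d=n^{\lceil17/\varepsilon\rceil}$ independent pairs from $\mathcal D$. This takes polynomial time. Since $N\ge d$, we have $n^{17}\le N^\varepsilon$, which gives the required bounds on $|\Sigma|$ and on the length of each pair. If the value is 1, then Lemma 4 shows that the sample is a yes-instance.

Suppose that the value is at most $(\log n)^{-13}$. The no-condition is trivial for $m>d$, so let $m\le d\le2^{s/2}$. If one of a transducer's output strings is longer than $n^{14}$, it is not used on any fitted pair and can be replaced by $\lambda$. Up to renaming states, the number of remaining $m$-state transducers is at most
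$$m^{m|\Sigma|}\cdot2^{(n^{14}+1)m(|\Sigma|+2)}\le2^{mn^{17}}.$$
By Lemma 9, any one of them fits at least $mn^{17}$ pairs with probability at most
$$\big(d\,2^{-n/2}\big)^{mn^{17}}\le4^{-mn^{17}}.$$
A union bound over the transducers and over $m$ gives failure probability at most $\sum_{m\ge1}2^{-mn^{17}}<0.01$. Outside this event, the sample is a no-instance. ■

**Corollary 11** *Let $0<\varepsilon<1$. Unless NP = RP, no bounded-error polynomial-time algorithm, given a sample of size $N$ consistent with a homomorphism, finds a consistent subsequential transducer with at most $N^{1-\varepsilon}$ states. This remains true if the transducer need only fit more than a fraction $N^{-\varepsilon/3}$ of the pairs.*

**Proof** Run the algorithm, within its time bound, on an instance of $(\varepsilon/3)$-GTIP. Accept if it returns a transducer meeting the requirements. Yes-instances are accepted with high probability. On a no-instance, a transducer of the allowed size fits at most $N^{1-2\varepsilon/3}$ of at least $N^{1-\varepsilon/3}$ pairs, so we reject. Theorem 10 gives NP = RP. ■

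The exponent in Corollary 11 is optimal. The prefix tree of the inputs, with each answer stored as a final output, is consistent and has at most $N+1$ states.

Two output characters are also needed for Theorem 10. Suppose that a sample with outputs in $0^*$, of length at most $L\ge1$, is consistent with a homomorphism. Its length equations can be solved efficiently modulo a prime in $(L,2L]$. Counting modulo this prime and printing the residue at the end gives a consistent transducer with at most $2L$ states.

## 7. Structured Classes over Fixed Alphabets

This section moves the result to a fixed input alphabet, with the structure supplied to the learner as it is to SOSFIA. The method is the simulation strategy of Schilling (2026). Where that paper simulates a homomorphism on the transitions leaving one state, we use transitions throughout a strongly connected component.

**Definition 12** *An automaton* hosts *$r$ characters if there are distinct transitions $e_1,\dots,e_r$, a state $q$, and strings $\alpha,\beta_1,\dots,\beta_r$ such that:*

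- *$\alpha$ leads from $q_0$ to $q$ and uses no $e_i$;*
- *each $\beta_j$ leads from $q$ to $q$, using $e_j$ exactly once and no other $e_i$.*

*A* host family *is a sequence of automata $A_r$ hosting $r$ characters, where $A_r$ and these strings are computable in time polynomial in $r$.*

One example comes from the input strictly local functions of Chandlee et al. (2014), whose structures remember a fixed number of the most recent input characters.

**Lemma 13** *An automaton over $\Sigma'$, where $|\Sigma'|\ge2$, hosts $(|\Sigma'|-2)c+2$ characters if it has a reachable strongly connected component of $c$ states that no transition leaves. The binary automaton remembering the last $j\ge1$ characters hosts $2^j$ characters. In both cases, the strings are computable in time polynomial in the size of the automaton.*

**Proof** Let $\alpha$ be a shortest string leading into the component, and let $q$ be the state it reaches. Reserve a set of transitions that keeps the component strongly connected. For each unreserved transition $e_i$ of the component, let $\beta_i$ travel from $q$ to $e_i$ on reserved transitions, take $e_i$, and return on reserved transitions.

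For the first claim, reserve a spanning tree directed away from $q$ and one directed toward $q$. These use at most $2(c-1)$ of the $c|\Sigma'|$ transitions. For the second, the component is a de Bruijn graph. Reserve the Hamiltonian cycle given by a de Bruijn sequence, which uses $2^j$ of its $2^{j+1}$ transitions. ■

Thus the binary input strictly local structures give a host family. So does every efficiently constructible sequence of strongly connected automata over three characters whose $r$-th member has at least $r$ states. Since $(|\Sigma'|-2)c+2\ge|\Sigma'|$, every family of structures in Schilling's theorem gives one as well.

**Theorem 14** *Fix a host family, and let each instance specify a member $A_r$ and a sample over its alphabet.*

*(a) For every $0<\varepsilon<1/2$, the problem $\varepsilon$-GTIP remains NP-hard under randomized reductions when $A_r$ has at most $N^\varepsilon$ states and the yes-case is that some transducer with structure $A_r$ is consistent.*

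*(b) Deciding whether some transducer with structure $A_r$ is consistent is NP-complete under deterministic reductions, even for $\Gamma=\{0\}$.*

**Proof** For (a), take the sample from Theorem 10, with alphabet $\{\sigma_1,\dots,\sigma_r\}$. Let $\beta$ be the homomorphism $\sigma_j\mapsto\beta_j$, and replace each pair $(x,y)$ by $(\alpha\beta(x),y)$. The size of $A_r$ and the new lengths are polynomial in $n$. They are therefore at most $N^\varepsilon$ once $d$ is taken to be a large enough power of $n$, which does not affect the proof of Theorem 10.

If $h$ is consistent with the original sample, give $e_j$ the output $h(\sigma_j)$ and set all other outputs to $\lambda$. The resulting transducer is consistent with the new sample. Conversely, if $T$ has $m$ states, then $x\mapsto T(\alpha\beta(x))$ is computed on the same states: start after $\alpha$, and process $\beta_j$ in one step on reading $\sigma_j$. This transducer fits an original pair exactly when $T$ fits its replacement, so the no-condition carries over.

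For (b), membership in NP holds because no output string needs to be longer than $N$. For hardness, we use the standard encoding (see Manea and Schmid, 2019) of positive 1-in-3 satisfiability, which is NP-complete (Schaefer, 1978). Given a formula with $r$ variables, take the pair $(\alpha,\lambda)$ and, for each clause $\{i,j,l\}$, the pair $(\alpha\beta_i\beta_j\beta_l,0)$.

A satisfying assignment gives a consistent transducer that prints $0$ on the transitions $e_j$ of true variables and nothing elsewhere. Conversely, in a consistent transducer, the first pair forces the initial output, the output along $\alpha$, and $f(q)$ to be empty. The lengths $|o^*(q,\beta_j)|$ then sum to 1 on every clause, so they define a satisfying assignment. ■

## 8. Conclusion

We have shown that the hardness of transducer identification with a known structure cannot be avoided by adding states. Unless NP = RP, an efficient learner needs $N^{1-o(1)}$ states in the worst case, even on data explained by one state. The same holds for binary input strictly local functions whose window length is part of the instance.

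Two questions remain. The first is whether Theorem 10 can be proved by a deterministic reduction, which would weaken the assumption to P ≠ NP. The second concerns rational transducers. A nondeterministic machine can guess the edge at the start of each round and verify it later, so a comparable gap for that model would need a different construction.
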